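# When Can Task-Wise OOD Detection Solve Class Incremental Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

A common approach to *class incremental learning* (CIL) trains one model per task and lets *out-of-distribution* (OOD) scores choose among the models. Kim et al. showed that a good CIL classifier always contains good OOD detectors, but not whether suitable scores can be learned task by task. This paper proves that in general they cannot. There is a family of class domains of constant VC dimension on which every such method has worst-case accuracy $1/T$ on $T$ tasks, for every sample size $n$. Joint training has error $O(\log n/n)$ on the same family. A similar impossibility holds when an oracle calibrates the scores. Thus finite VC dimension does not imply even weak learnability by generative classifiers.

We then give a task-wise method that achieves a polynomial rate on every online learnable family. For classes whose convex hulls are at distance $\Delta$, it achieves the minimax error exponent to leading order, and this exponent is $\Delta^2+O(\Delta^4)$.

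## 1 Introduction

In continual learning, tasks arrive in sequence and each brings new classes. CIL asks for one classifier over all the classes, with no task-id supplied at test time. Kim et al. [1] factor this prediction into *within-task prediction* (WP) and *task-id prediction* (TP), and relate TP to OOD detection. Their analysis suggests a design with no forgetting: train a model with a strong OOD score for each task, freeze it, and send a test instance to the most confident model.

Their necessity theorem extracts detectors from a finished CIL model, which may have seen all tasks together. The design must instead learn each detector from its own task. They leave for future work the conditions under which the components can be learned well. We study this question in the following setting.

**CIL problem.** A problem consists of distributions $P_1,\dots,P_T$ on a set $\mathbf X$, with $T\ge2$. Task $k$ supplies a sample $S_k$ of $n$ independent points from $P_k$. The accuracy of a classifier $\hat y$ is
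$$\mathrm{acc}(\hat y)=\frac1T\sum_k P_k\{x:\hat y(x)=k\},$$
and its error is $1-\mathrm{acc}(\hat y)$. Each task has one class, so WP is perfect and every mistake is a TP mistake. Section 4.1 treats larger tasks.

**Isolated learner.** An isolated learner consists of measurable real-valued scores $f_k(x;S_k,R)$, where $R$ is a random seed shared by all tasks. It predicts
$$\hat y(x)=\arg\max_k f_k(x;S_k,R),\tag{1}$$
breaking ties by the smallest index. Its memory and computation are unlimited.

Such a learner has an easier job than OOD detection. It needs no rejection threshold, only the right ordering of scores. One might therefore expect it to succeed whenever joint training does. Our results are as follows.

1. On one family of constant VC dimension, no isolated learner beats guessing, at any sample size (Theorem 1).
2. Calibration and learned gating of any fixed size do not remove the obstacle (Theorem 2).
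3. Online learnability is sufficient for isolated learning at a polynomial rate (Theorem 3).
4. Under a margin $\Delta$, the best isolated learner needs $\epsilon^{-1/\Delta^2\pm O(1)}$ samples as the target error $\epsilon$ tends to zero. Joint training needs $O(1/(\Delta^2\epsilon))$ (Theorem 4).

## 2 Related Work

Following [1], Kim et al. [2] proved that CIL is learnable under the assumption that OOD detection is learnable for each task. Fang et al. [3] showed that OOD detection can be unlearnable. Neither result settles our question, because comparing scores can succeed where detection is impossible (Remark 3). Generative classifiers have also been proposed for CIL [4]. Chen et al. [9] proved memory lower bounds for continual learning, whereas our learners may keep all their data.

The closest work comes from PAC learning. Goldberg [5, 6] introduced learning by separately trained class scores, gave algorithms for several concept classes, and asked whether this is harder than ordinary PAC learning. Long and Servedio [7] separated generative from discriminative learning in a related framework under cryptographic assumptions. Long, Servedio and Simon [8] did so unconditionally. Their separations concern prescribed families of distribution pairs. Theorem 1 concerns distribution-free learning of an ordinary concept class of constant VC dimension, and excludes every fixed advantage over chance.

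Our main construction uses Otto's theorem on finite acyclic groupoids [10]. Our learner is a nonparametric maximum likelihood mixture [14]. Its analysis borrows Lindsay's optimality condition [14], an averaging device from likelihood theory [15], the rank of Shelah and Littlestone [16], and a covering argument like Zhang's [17].

## 3 CIL by Task Models Trained in Isolation

This section first states the assumption on the classes. It then gives the impossibility result and extends it to calibrated scores.

### 3.1 Class Domains

Let $\mathcal C$ be a known family of subsets of $\mathbf X$.

**Assumption 1.** The problem is *$\mathcal C$-separable*: there are disjoint $\mathbf X_1,\dots,\mathbf X_T\in\mathcal C$ with $P_k(\mathbf X_k)=1$.

**Remark 1.** If $\mathcal C$ has VC dimension $d$, joint training has expected error $O(d\log n/n)$. It suffices to choose disjoint members of $\mathcal C$ containing the respective samples [18]. Frozen models and Eq. 1 also suffice when replay is allowed. Task $k$ chooses $C_k\in\mathcal C$ containing $S_k$ and no earlier sample, and outputs $k\mathbf 1_{C_k}$. The expected error is $O(Td\log n/n)$.

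**Remark 2.** Isolated learners include per-class generative models, prototypes on fixed features, and Sup+CSI from [1], whose random backbone is the seed $R$. They do not include methods whose shared backbone is trained on several tasks.

### 3.2 No OOD Score Beats Guessing

**Theorem 1.** *There is a family $\mathcal C$ of finite subsets of a countable set, with VC dimension less than $1024$, for which the following holds. For every $T\ge2$, $n\ge1$, $\eta>0$ and every isolated learner, some $\mathcal C$-separable problem has*
$$\mathbb E\,\mathrm{acc}(\hat y)\le \frac1T+\eta .$$

The proof is in Appendices A.1–A.3. For $T=2$ these are ordinary PAC problems with target $\mathbf X_1\in\mathcal C$. Hence a PAC learnable class need not be weakly learnable in Goldberg's model, even with unlimited computation, known task identities and shared randomness. As usual in distribution-free lower bounds, the hard problem depends on $n$.

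To see the idea, fix a test point. Regard each problem containing it as a hyperedge whose vertices are the data seen by the individual tasks. Suppose hyperedges far outnumber vertices and the test point has a random label in each hyperedge. Then no ranking of the vertices predicts the labels.

The difficulty is to arrange this at all points simultaneously while keeping the VC dimension bounded. We use a finite cover in which every small configuration fits in a tree. The class domains are branches of that tree, cut off at staggered depths.

### 3.3 Calibration Does Not Remove the Obstacle

In [1], scores are improved by a calibration $\alpha_kf_k+\beta_k$ fitted on stored examples. We allow much more.

Let each $f_k$ take values in $\mathbb R^q$. A *gate* is a semialgebraic map $g:\mathbb R^p\times(\mathbb R^q)^T\to\{1,\dots,T\}$. With parameter $\theta$ it predicts
$$\hat y_\theta(x)=g(\theta;f_1(x),\dots,f_T(x)).$$
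Affine calibration is a gate, and so is any fixed ReLU network followed by an argmax.

**Theorem 2.** *For every $T\ge2$, gate $g$ and $\eta>0$, there is a family $\mathcal C$ of finite VC dimension for which the following holds. For every $n$ and all scores $f_k(x;S_k,R)$, some $\mathcal C$-separable problem has*
$$\mathbb E\,\sup_\theta\mathrm{acc}(\hat y_\theta)\le\frac1T+\eta .$$

See Appendix A.3 for the proof. The supremum is inside the expectation, so $\theta$ may be chosen with knowledge of all samples and all distributions. The theorem also covers any fixed number of bits exchanged between tasks. Each task outputs one score per possible message, and $\theta$ selects the message.

## 4 A New CIL Technique

Theorem 1 shows that isolated learning needs more than joint learnability. We now give one method that works under two standard stronger conditions.

### 4.1 Mixture Scores

Fix a family $\mathcal K$ of nonnegative functions on $\mathbf X$. Class $k$ uses the score
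$$\hat p_k\in\arg\max_{p\in\mathrm{conv}\,\mathcal K}\ \sum_{x\in S_k}\log p(x).\tag{2}$$

We choose $\mathcal K$ so that any component used by another class can be replaced by one that is much larger on class $k$. If another class scored nearly as highly on class $k$ as $\hat p_k$ does, this replacement would improve the likelihood. The scores therefore become comparable without calibration.

For a task with several classes $j$, fit each $\hat p_{k,j}$ separately. Take $\sum_j\hat p_{k,j}$ as the OOD score and $\hat p_{k,j}/\sum_j\hat p_{k,j}$ as WP. Their product is $\hat p_{k,j}$, so the bounds below hold with $T$ equal to the total number of classes.

### 4.2 Online Learnability Is Sufficient

Define the rank of a set $A\subseteq\mathbf X$ as follows. It is at least $0$ if $A$ is nonempty. It is at least $j+1$ if both $A\cap C$ and $A\setminus C$ have rank at least $j$ for some $C\in\mathcal C$. The rank of $\mathbf X$ is the dual Littlestone dimension of $\mathcal C$, which is finite exactly when $\mathcal C$ is online learnable [16].

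**Theorem 3.** *Let $\mathbf X$ be countable, and let $\mathcal C$ have VC dimension $d$ and dual Littlestone dimension $r<\infty$. For a suitable $\mathcal K$, the learner in Eq. 2 has expected error*
$$O\!\left(T\Big(\frac{rd\log(9n)}{n}\Big)^{1/(r+3)}\right)$$
*on every $\mathcal C$-separable problem.*

The proof is in Appendices A.4 and A.5.

### 4.3 The Optimal Exponent Under a Margin

Call a problem *$\Delta$-separated* if it lies in the unit ball of a Euclidean space and the convex hulls of the class supports are pairwise at distance at least $\Delta$. The dimension is unrestricted.

**Theorem 4.** *Let $0<\Delta\le1/2$.*

*i) With spherical Gaussian components of a suitable common variance, the learner in Eq. 2 has expected error at most*
$$400\,T\Big(\frac{25\log^3(9n)}{n}\Big)^{\Delta^2/(1+5\Delta^2)}$$
*on every $\Delta$-separated problem.*

*ii) For every $n$ and every isolated learner, some $\Delta$-separated problem with $T=2$ has expected error at least*
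$$\frac{\Delta^2}{16}\,n^{-\Delta^2/(1-3\Delta^2)}.$$

The proof is in Appendix A.6. On two such classes, a jointly trained perceptron has expected error $O(1/(\Delta^2n))$. Isolation thus moves the factor $1/\Delta^2$ into the exponent of the sample complexity.

**Remark 3.** OOD detection can be impossible under the same assumption. Let class 2 be one randomly chosen basis vector in a dimension much larger than $n$, and let class 1 be uniform on the other basis vectors. From $S_1$ alone, a fresh point of class 1 is almost indistinguishable from the point of class 2. Part i) still applies.

### 4.4 Implications and Future Research

**Implication for OOD-based methods.** Better task-wise detectors cannot by themselves solve CIL in general. When isolated training does work, it needs only comparable scores, which can be learnable even when detectors are not.

**Implication for replay methods.** It matters where stored examples are used. Using them to train the task models handles every VC class (Remark 1). Using them only to tune a fixed gate does not (Theorem 2).

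**Limitations.** The family in Theorem 1 is specially constructed, and its hard problems are very large. All bounds are worst-case, and we do not address the cost of computing Eq. 2. An exact characterization of isolated learnability, between online and PAC learnability, remains open.

## 5 Conclusion

Every good CIL classifier can be decomposed into WP and OOD detection, but the parts cannot always be learned separately. Separate training can be no better than guessing on a family of constant VC dimension. Online learnability or a margin restores learnability through mixture scores, and under a margin their error exponent is optimal to leading order.

## References

[1] G. Kim, C. Xiao, T. Konishi, Z. Ke, B. Liu. A theoretical study on solving continual learning. NeurIPS, 2022.

[2] G. Kim, C. Xiao, T. Konishi, B. Liu. Learnability and algorithm for continual learning. ICML, 2023.

[3] Z. Fang et al. Is out-of-distribution detection learnable? NeurIPS, 2022.

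[4] G. van de Ven, Z. Li, A. Tolias. Class-incremental learning with generative classifiers. arXiv:2104.10093.

[5] P. Goldberg. When can two unsupervised learners achieve PAC separation? COLT, 2001.

[6] P. Goldberg. Some discriminant-based PAC algorithms. JMLR 7, 2006.

[7] P. Long, R. Servedio. Discriminative learning can succeed where generative learning fails. COLT, 2006.

[8] P. Long, R. Servedio, H. U. Simon. Same title. Information Processing Letters 103, 2007.

[9] X. Chen, C. Papadimitriou, B. Peng. Memory bounds for continual learning. FOCS, 2022.

[10] M. Otto. Acyclicity in finite groups and groupoids. arXiv:1806.08664.

[11] C. Flament. Hypergraphes arborés. Discrete Math., 1978. P. Slater. A characterization of SOFT hypergraphs. Canad. Math. Bull., 1978.

[12] H. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. AMS, 1968. R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. C. R. Acad. Sci., 1993.

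[13] P. Erdős, A. Hajnal. On chromatic number of graphs and set-systems. Acta Math. Acad. Sci. Hungar., 1966.

[14] B. Lindsay. The geometry of mixture likelihoods: a general theory. Ann. Statist., 1983.

[15] S. van de Geer. *Empirical Processes in M-Estimation*. Cambridge, 2000.

[16] S. Shelah. *Classification Theory*. North-Holland, 1978. N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.

[17] T. Zhang. Covering number bounds of certain regularized linear function classes. JMLR, 2002.

[18] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. JACM, 1989.

## A Proofs of Theorems

### A.1 The Construction for Theorems 1 and 2

We use three known results.

Let $\tilde G\to G$ be a covering of graphs and let $\alpha$ be a set of edges of $G$. Write $[v]_\alpha$ for the set of vertices reachable from $v\in\tilde G$ along edges lying over $\alpha$. A *coset cycle* of length $\ell\ge2$ is a sequence $(v_i,\alpha_i)_{i\in\mathbb Z_\ell}$ such that, for all $i$,
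$$v_{i+1}\in[v_i]_{\alpha_i},\qquad [v_i]_{\alpha_{i-1}\cap\alpha_i}\cap[v_{i+1}]_{\alpha_i\cap\alpha_{i+1}}=\emptyset .$$

**Fact A** (Otto [10]). Every finite graph has, for every $s$, a finite cover with no coset cycle of length at most $s$. This is the existence theorem for finite $s$-acyclic groupoids, stated for their Cayley graphs.

By taking disjoint copies over the components of the graph, we may assume that all fibres have the same size.

**Fact B** [11]. Suppose a family of nonempty subsets of a finite set $V$ has a chordal intersection graph, and every pairwise intersecting subfamily has a common element. Then there is a tree on $V$ in which every member is connected.

**Fact C** [12]. A list of $u$ polynomials of degree at most $D$ in $v\le u$ real variables has at most $(O(Du/v))^v$ sign patterns.

**Parameters.** Fix $h\ge1$. Choose $m\ge2h+1$ with
$$2(m+1)^{4h+2}<2^m-1,\tag{3}$$
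and put $d=m^2$. For $h=1$ we can take $m=32$, so $d=1024$.

Identify the labels with $\mathbb Z_T$. Let $N\ge h$ and $s=7dN2^d$. Let $E\subseteq\mathbb Z_M^T$ be a nonempty $T$-partite hypergraph, in which the edge $e$ has vertices $(k,e_k)$. We require that its vertex–edge incidence graph has no cycle of length at most $2s$. In particular, two edges share at most one vertex. Let $\xi:E\to\mathbb Z_T^h$ be any map.

**The base graph.** A *cell* is a triple
$$(y,a,b)\in\mathbb Z_T^N\times\mathbb Z_M^N\times\mathbb Z_M^T.$$
In each *row* $j\in\{1,\dots,N\}$ it contains the *point* $(j,a_j)$, to which it gives the label $y_j$. For each label $k$ it contains the *hub* $(k,b_k)$. Points and hubs are two distinct kinds of *objects*.

A *block* is a tuple $(I,y,a,b)$, where $I$ is a set of $h$ rows, called its type. For $e\in E$, the $e$-th cell of the block is $(y',a',b')$, where
$$y'_I=y_I+\xi(e),\qquad a'_I=a_I,\qquad b'_k=b_k+e_k,$$
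$$y'_j=y_j,\qquad a'_j=a_j+e_{y_j}\qquad(j\notin I).$$
Let $G$ be the bipartite graph joining each block to its cells. For an object $o$, let $\alpha(o)$ be the set of edges of $G$ whose cell contains $o$.

**The cover.** Take $\tilde G$ from Fact A. From now on, cells and blocks are vertices of $\tilde G$, with labels and types inherited from $G$.

If the base cell under $c$ contains $o$, then $c$ contains the lifted object $(o,[c]_{\alpha(o)})$. We also regard this object as the vertex set $[c]_{\alpha(o)}$. Each cell $c$ has one point in every row and $T$ hubs $\rho_k(c)$. The definitions give two properties.

- **(B1)** For fixed $I$ and $e$, taking the $e$-th cell is a bijection from blocks of type $I$ to cells.
- **(B2)** All cells of a block share their points in the rows $I$, called *pivots*, and have the same labels outside $I$. Two cells $e,e'$ of the block share hub $k$ exactly when $e_k=e'_k$. The same condition determines whether they share their point in a row outside $I$ with label $k$.

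**The class domains.** Consider the incidence graph of cells and hubs. Give a point $x$ in row $j$ the radius $r_x=5j$. For each cell $c$, define disjoint sets $\mathbf X_k(c)$ as follows.

- A point of $c$ with label $k$ belongs to $\mathbf X_k(c)$.
- Suppose $x$ is not in $c$, but some cell containing $x$ is within distance $r_x$ of $c$. Fix a shortest path to such a cell. If its first step is $\rho_k(c)$, put $x$ in $\mathbf X_k(c)$.

Make this construction on disjoint ground sets for all of the countably many choices of $(T,N,M,E,\xi)$. Let $\mathcal C_h$ be the family of all resulting sets $\mathbf X_k(c)$.

### A.2 The VC Dimension Is Bounded

Since there are no coset cycles of length two,
$$[v]_\alpha\cap[v]_\beta=[v]_{\alpha\cap\beta}.\tag{4}$$
Thus two vertices lying in several common objects are joined by a path of $\tilde G$ inside all those objects.

**Lemma 1.** *Distinct cells share at most one hub. If a set $Y$ of $2h+1$ points lies in more than one cell, then all cells containing $Y$ share a hub $\rho(Y)$. In each such cell $c$, a majority of $Y$ has the label $k$ for which $\rho_k(c)=\rho(Y)$.*

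*Proof.* By Eq. 4, two cells with common objects are joined by a sequence of cells containing those objects, in which consecutive terms are distinct cells of a block.

Two edges of $E$ share at most one vertex. By (B2), consecutive terms therefore cannot share two hubs.

If consecutive terms share $Y$, at least $h+1$ points of $Y$ are not pivots. By (B2), these points have one common label $k$ in both cells, and the cells share hub $k$. The majority label of $Y$ in a cell is unique, so the same hub is kept along the whole sequence. ∎

**Lemma 2.** *For any set $\mathcal O$ of at most $s$ objects, there is a tree on the cells in which, for each object of $\mathcal O$, the cells containing it are connected.*

*Proof.* By Eq. 4, sets of the form $[v]_\alpha$ are closed under nonempty intersection. Three of them that meet pairwise have a common vertex, since otherwise they give a coset cycle of length three. Repeatedly replacing two sets by their intersection extends this to any pairwise intersecting family.

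An induced cycle of length $4\le\ell\le s$ in their intersection graph would also give a coset cycle. Fact B therefore gives a tree on the vertices of $\tilde G$ in which every object of $\mathcal O$ is connected.

Call a tree edge *active* if some object of $\mathcal O$ contains both its ends. Suppose an active edge $uv$ is not an edge of $\tilde G$. By Eq. 4, there is a path of $\tilde G$ from $u$ to $v$ inside all objects containing both. Replace $uv$ by an edge of this path that reconnects the tree. Every object stays connected, and the number of tree edges outside $\tilde G$ decreases. We may thus assume that all active edges belong to $\tilde G$.

Now remove the blocks one at a time. The active neighbours of a block are among its cells. By (B2), an object containing the block contains either all of these neighbours, or exactly those whose index $e$ passes through one vertex of the hypergraph.

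At most $s$ hypergraph vertices arise in this way. For each, join the corresponding neighbours by a path. The girth condition on $E$ makes the union of these paths a forest. Extend it to a tree on the active neighbours, and then to a tree on all neighbours. Substitute this tree for the block. Every object stays connected, and no new active edge touches another block. ∎

**Lemma 3.** *The VC dimension of $\mathcal C_h$ is less than $d$.*

*Proof.* Suppose a set $Z_0$ of $d$ points is shattered. It lies in a single construction. For each nonempty subset of $Z_0$, select a set $\mathbf X_k(c)$ with that trace.

Let $\mathcal O$ consist of $Z_0$, the hubs on the fixed paths from the selected cells to points of $Z_0$, and all hubs $\rho(Y)$ with $Y\subseteq Z_0$. Then $|\mathcal O|\le d+5Nd2^d+2^d\le s$.

Take the tree from Lemma 2. The subtrees of different hubs of $\mathcal O$ are edge-disjoint by Lemma 1. Replace each by a star centred at that hub, with edges of length $1$. Give the remaining edges length $5N$, and call the resulting tree $\mathcal T$. For $x\in Z_0$, the cells containing $x$ and their adjacent hubs form a subtree $\mathcal T_x$.

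For a selected cell $c$ and a point $x\in Z_0$ not in $c$, we claim that
$$x\in\mathbf X_k(c)\iff \mathrm{dist}_{\mathcal T}(c,\mathcal T_x)<r_x\ \text{ and the path from $c$ to $\mathcal T_x$ starts with }\rho_k(c).\tag{5}$$
The forward implication holds because the fixed path is present in $\mathcal T$ and its last hub lies in $\mathcal T_x$. Conversely, a tree path shorter than $r_x$ uses only cell–hub edges. So a cell containing $x$ is within distance $r_x$ of $c$, and $x\in\mathbf X_{k'}(c)$ for some $k'$. The forward implication gives $k'=k$.

Intersection graphs of subtrees are perfect. Hence there are $m$ points $Z\subseteq Z_0$ whose subtrees are either pairwise disjoint or pairwise intersecting. In each case we show that the selected sets have at most $2(m+1)^{4h+2}$ traces on $Z$, contradicting Eq. 3.

*Case 1: the subtrees are disjoint.* Mark one node of each, and let $K$ be the subtree spanned by the marks. Cut $K$ at its marks and branch nodes. This gives at most $2m$ segments, with at most $2m$ endpoints in total.

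Any one cell gives at most $m+1$ traces, because its domains are disjoint. So cells that are endpoints give at most $2m(m+1)$ traces.

For any other cell $c$, let $v$ be its nearest node in $K$, and take a segment containing $v$. At most one $\mathcal T_x$ contains $v$. Divide the other points into two groups, according to the end $u$ of the segment that leads to their marks. All points of a group lie in the same direction from $c$, and satisfy
$$\mathrm{dist}(c,\mathcal T_x)=\mathrm{dist}(c,u)+t_x,$$
where $t_x$ depends only on $x$ and the segment. By Eq. 5, the trace on each group is an initial part of a fixed ordering. Allowing for the one exceptional point, there are at most $2m(m+1)^3$ such traces. The total is within the claimed bound.

*Case 2: the subtrees meet pairwise.* They then have a common node $o$. For each set $Y\subseteq Z$ of size $2h+1$, we declare at most one cell *special*. If exactly one cell contains $Y$, take that cell. If several do, take the node after $\rho(Y)$ on the path to $o$, if there is one. Special cells give at most $m^{2h+1}(m+1)$ traces. If $o$ is a cell, it is special.

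Let $c$ be a selected cell that is not special. If the path from $c$ to $o$ starts with a hub, call that hub $\rho_\kappa(c)$. Otherwise leave $\kappa$ undefined, so that no label equals it.

Any set $Y$ of $2h+1$ points of $Z$ lying in $c$ has $\rho(Y)=\rho_\kappa(c)$. By Lemma 1, at most $2h$ points of $Z$ in $c$ have a label other than $\kappa$. Points of $Z$ outside $c$ lie in the direction of $o$. By Eq. 5, the trace of $\mathbf X_k(c)$ therefore differs in at most $2h$ points from either the empty set or
$$\{x\in Z:\ r_x+t_x>\mathrm{dist}(c,o)\},\tag{6}$$
where $t_x$ is now the length of the part of the path from $o$ to $c$ that lies in $\mathcal T_x$.

At most $2h$ points have $t_x>4$. To see this, consider the initial part of the path common to the subtrees of a set $Y$ of $2h+1$ points. All its cells contain $Y$. It therefore has at most one cell, or exactly two cells joined through $\rho(Y)$. With at most one further hub at each end, its length is at most $4$.

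Points with $t_x>0$ lie in the first cell of the path, so they have different rows. Their radii are distinct multiples of $5$. Among points with $t_x\le4$, deleting $t_x$ from Eq. 6 thus changes the membership of at most one.

Consequently the trace differs in at most $4h+1$ points from a set of the form $\{x\in Z:r_x>t\}$, possibly empty. There are at most $(m+1)^{4h+2}$ such traces. Adding the special cells gives the claimed bound. ∎

### A.3 Proof of Theorems 1 and 2

For a gate $g$, let $\Pi(h)$ be the largest number of label vectors it can produce on $h$ fixed inputs as $\theta$ varies. Put
$$\gamma_h=\sqrt{\frac{\log\Pi(h)}{2h}}.$$
By Fact C, $\Pi(h)$ is at most polynomial in $h$, so $\gamma_h\to0$. For the plain argmax, $\gamma_h=0$.

**Lemma 4.** *Given $g,h,s$ and $\eta>0$, there are $E$ satisfying the girth condition and $\xi$ with the following property. For all maps $\phi_k:\mathbb Z_M\to(\mathbb R^q)^h$ and all $t\in\mathbb Z_T^h$,*
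$$\frac1{|E|}\sum_{e\in E}\max_\theta\frac1h\#\big\{j:\ g(\theta;\phi_1(e_1)_j,\dots,\phi_T(e_T)_j)=t_j+\xi(e)_j\big\}\le\frac1T+\gamma_h+\eta .$$

*Proof.* We use the deletion method [13]. Keep each element of $\mathbb Z_M^T$ with probability $2M^{1+1/(2s)-T}$. The expected number of forbidden cycles is $O(M^{1/2})$. For large $M$, deleting an edge from each leaves a choice of $E$ with $|E|\ge M^{1+1/(2s)}$.

Let $L(e)$ be the set of label vectors the gate can produce at $e$, so $|L(e)|\le\Pi(h)$. By the Tarski–Seidenberg theorem, membership of a given vector in $L(e)$ is a fixed semialgebraic condition on $\phi_1(e_1),\dots,\phi_T(e_T)$. The maps $\phi_k$ comprise $O(M)$ real variables. By Fact C, there are only $\exp(O(M\log M))$ possible maps $e\mapsto L(e)$.

Choose the $\xi(e)$ independently and uniformly. For a fixed map $L$ and a fixed $t$, the summands are independent and lie in $[0,1]$. Each has mean at most $1/T+\gamma_h$, by the maximal inequality for sub-Gaussian variables. Hoeffding's inequality bounds the probability of failure by $\exp(-2\eta^2|E|)$. A union bound over $L$ and $t$ finishes the proof for large $M$. ∎

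Fix $n$ and the learner. Take $N$ large, and use the construction with $E$ and $\xi$ from Lemma 4. Below, $o(1)$ refers to $N\to\infty$ and is uniform in $E$, $\xi$ and the learner.

Choose a cell $c$ uniformly. Its label vector is uniform, so with probability $1-o(1)$ it is *balanced*: every label occupies $N/T\pm N^{2/3}$ rows. For a balanced cell, let $P_k$ be uniform on its points with label $k$. The sets $\mathbf X_k(c)$ show that this problem is $\mathcal C_h$-separable.

For every $\theta$, the accuracy is within $o(1)$ of the fraction of rows classified correctly. Let $I$ be an independent uniform set of $h$ rows. Let $V$ be the maximum over $\theta$ of the fraction of rows in $I$ classified correctly. A supremum of averages is at most the average of the suprema, so
$$\sup_\theta\mathrm{acc}(\hat y_\theta)\le\mathbb E_I V+o(1).$$

Now draw each $S_k$ from the rows with label $k$ *outside* $I$. On balanced cells this changes the experiment by $O(Tnh/N)$ in total variation. If some label is absent outside $I$, use zero scores.

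By (B1), we can generate $c$ as the $e$-th cell of a uniform block of type $I$, with $e$ uniform in $E$ and independent of the block. The law of the sampled rows depends only on the block. Condition on the block, the sampled rows and $R$.

By (B2), the pivots are now fixed and $S_k$ depends only on $e_k$. The outputs of task $k$ on the pivots therefore have the form $\phi_k(e_k)$. The true labels of the pivots are $y_I+\xi(e)$. Lemma 4 gives $\mathbb EV\le1/T+\gamma_h+\eta$.

Hence some balanced cell satisfies
$$\mathbb E\sup_\theta\mathrm{acc}(\hat y_\theta)\le\frac1T+\gamma_h+\eta+o(1).$$
For Theorem 1, take $\mathcal C_1$ and the plain argmax. For Theorem 2, take $\mathcal C_h$ with $\gamma_h\le\eta$. Neither choice depends on $n$. Rescaling $\eta$ and applying Lemma 3 proves both theorems. ∎

### A.4 Analysis of Mixture Scores

**Lemma 5.** *Let $\mathcal K$ consist of functions $\mathbf X\to[0,B]$ and contain the constant $1$. Let $\epsilon>0$, and suppose the following.*

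*(a) For $k\ne l$, every component $\kappa$ of $\hat p_l$ satisfies $\kappa\le\epsilon\kappa'$ almost surely under $P_k$, for some $\kappa'\in\mathcal K$.*

*(b) On any $n$ points, $\mathcal K$ splits into at most $e^H$ groups, within each of which any two functions satisfy $\kappa\le e^\epsilon\kappa'$ at those points.*

*If $n\ge BH/\epsilon^3$, the learner in Eq. 2 has expected error at most $400T\epsilon$.*

*Proof.* We may assume $\epsilon\le1/12$. Fix $k$, and write $P$ and $P_n$ for expectation under $P_k$ and under the empirical distribution of $S_k$.

*A reference mixture.* There is a mixture $w\ge\epsilon$ with
$$P(\kappa/w)\le1+2\epsilon\qquad\text{for all }\kappa\in\mathcal K.\tag{7}$$
To obtain it, nearly maximize $P\log w$ over $w=\epsilon+(1-\epsilon)p$ with $p\in\mathrm{conv}\,\mathcal K$. Second derivatives along segments are uniformly bounded. At a sufficiently good choice, all directional derivatives $(1-\epsilon)P((\kappa-p)/w)$ are therefore below any prescribed positive number. Since $P(p/w)\le1/(1-\epsilon)<1+2\epsilon$, Eq. 7 follows.

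*The other classes.* By (a) and Eq. 7, $P(\hat p_l/w)\le2\epsilon$ for $l\ne k$. Markov's inequality gives
$$P\{\hat p_l\ge w/2\}\le4\epsilon.\tag{8}$$

*Complexity.* Let $\mathfrak R$ be the expected Rademacher complexity of the functions $u=\kappa/w$, and let $U=\sup_uP_nu$. These functions are bounded by $B/\epsilon$. Symmetrization and Eq. 7 give $\mathbb EU\le2+2\mathfrak R$.

Choose a representative from each group in (b). Massart's finite class lemma bounds the Rademacher complexity on the sample by
$$2\epsilon U+\sqrt{\frac{2BUH}{\epsilon n}}\le3\epsilon U+\frac\epsilon2 .$$
Taking expectations and rearranging gives $\mathfrak R\le13\epsilon$.

*The correct class.* Put $z=\hat p_k/w$. Since $w$ is a mixture, optimality of $\hat p_k$ gives $P_n(1/z)\le1$. For $\psi(z)=2z/(1+z)$, Jensen's inequality then gives $P_n\psi(z)\ge1$. Also $Pz\le1+2\epsilon$. Therefore
$$P\frac{(1-z)^2}{2(1+z)}=P\frac{1+z}2-P\psi(z)\le\epsilon+(P_n-P)\psi(z).$$

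The function $\psi$ is $2$-Lipschitz, and taking convex hulls does not change Rademacher complexity. By symmetrization and contraction, the right side has expectation at most $\epsilon+4\mathfrak R\le53\epsilon$. The integrand on the left is at least $1/12$ when $z\le1/2$. Thus
$$\mathbb E\,P\{\hat p_k\le w/2\}\le636\epsilon.$$

Together with Eq. 8, the expected error on class $k$ is at most $(636+4T)\epsilon\le400T\epsilon$. ∎

### A.5 Proof of Theorem 3

Define *regions* recursively. The set $\mathbf X$ is a region. If $A$ is a region and $C\in\mathcal C$, then each of $A\cap C$ and $A\setminus C$ is a region provided it is nonempty and has smaller rank than $A$. For $0<\epsilon<1$, let $\mathcal K$ consist of the functions
$$\kappa_A=\epsilon^{\mathrm{rank}(A)-r}\,\mathbf 1_A .$$
Then $\kappa_{\mathbf X}=1$ and we can take $B=\epsilon^{-r}$.

Each region is an intersection of at most $r$ members of $\mathcal C$ or their complements. By Sauer's lemma, $\mathcal K$ has at most $e^H$ restrictions to $n$ points, with $H=O(rd\log(9n))$. This proves (b) and shows that the maximum in Eq. 2 is attained.

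For (a), let $\kappa_A$ have positive weight in $\hat p_l$, and let $C$ be the domain of a class $k\ne l$. The region $A$ contains a point of $S_l$, since otherwise moving its weight to $\mathbf X$ would increase the likelihood.

The set $A\setminus C$ contains the same points of $S_l$ as $A$. It must have the same rank, since otherwise substituting it for $A$ would increase the likelihood. By the definition of rank, $A\cap C$ is then empty or has smaller rank. On $C$ we get $\kappa_A=0$ or $\kappa_A\le\epsilon\kappa_{A\cap C}$, which proves (a).

Apply Lemma 5 with $\epsilon=(H/n)^{1/(r+3)}$. If this number is at least $1$, the bound is trivial. ∎

### A.6 Proof of Theorem 4

**i)** Let
$$\epsilon=\Big(\frac{25\log^3(9n)}n\Big)^{\Delta^2/(1+5\Delta^2)},\qquad \beta=\frac{\log(1/\epsilon)}{\Delta^2}.$$
We may assume $\epsilon\le1/12$, so that $1\le\beta\le\log(9n)$. For $c$ in the unit ball, put
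$$\kappa_c(x)=\exp\big(\beta\|x\|^2-\beta\|x-c\|^2\big)=\exp\big(2\beta\langle x,c\rangle-\beta\|c\|^2\big).$$
These are Gaussian densities multiplied by a common function of $x$, which affects neither Eq. 1 nor Eq. 2. We have $\kappa_0=1$ and can take $B=e^\beta$.

Projecting a centre onto $\mathrm{conv}\,S_l$ does not decrease its value at any sample point. So the maximum in Eq. 2 is attained with centres in that compact set, and we use such a maximizer.

Let $c$ be one of its centres, and let $c'$ be the projection of $c$ onto the closed convex hull of class $k\ne l$. For $x$ in that hull,
$$\|x-c\|^2\ge\|x-c'\|^2+\|c-c'\|^2\ge\|x-c'\|^2+\Delta^2.$$
Hence $\kappa_c(x)\le\epsilon\kappa_{c'}(x)$, which proves (a).

For (b), put $\delta=\epsilon/(5\beta)$ and fix points $x_1,\dots,x_n$. Start from $v=0$. While $|\langle x_i,c-v\rangle|>\delta$ for some $i$, add $\pm\delta x_i$ to $v$, using the sign of that inner product. Each step lowers $\|c-v\|^2$ by more than $\delta^2$. So there are at most $(2n+1)^{1/\delta^2}$ possible final vectors.

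Group the centres by their final vector and by $\lfloor\|c\|^2/\delta\rfloor$. Within a group, $\log\kappa_c(x_i)$ varies by at most $5\beta\delta=\epsilon$. Thus (b) holds with $H=\delta^{-2}\log(9n)$. Finally,
$$\frac{BH}{\epsilon^3}=25\beta^2\log(9n)\,e^{\beta(1+5\Delta^2)}\le n,$$
so Lemma 5 applies.

**ii)** Let $L=2\lfloor1/(2\Delta^2)\rfloor\ge4$, let $b=\lceil(2Ln)^{1/(L-1)}\rceil$, and let $\Omega=\mathbb Z_b^{L-1}$. Define the shift $\sigma\omega=(0,\omega_1,\dots,\omega_{L-2})$.

Take an alphabet $\Sigma$ of size $|\Omega|+1$. Embed each word $z\in\Sigma^{\mathbb Z_L}$ as the unit vector $L^{-1/2}\sum_j\mathbf e_{j,z_j}$.

Choose independent uniformly random injections $F_j:\Omega\to\Sigma$ for $j\in\mathbb Z_L$. Define words $a_i(\omega)$ by
$$a_i(\omega)_{i-t}=F_{i-t}(\sigma^{t-1}\omega),\qquad t=1,\dots,L,$$
and let $A_i=a_i(\Omega)$. Each $A_i$ has $|\Omega|$ elements and contains $x=(F_j(0))_j$.

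Obtain $A_i'$ from $A_{i+1}$ by changing the single word $x$: replace its letter at position $i$ by the symbol outside the range of $F_i$. Every word of $A_i$ has letter $x_i$ at position $i$, and no word of $A_i'$ does. Their convex hulls are therefore at distance at least $L^{-1/2}\ge\Delta$.

*Some comparison fails at $x$.* Draw independent samples of size $n$ from the sets $A_i$. Give the sample from $A_i$ to task 1 when $i$ is even and to task 2 when $i$ is odd. Scores, together with the tie rule, are totally ordered. So sample $i$ cannot beat sample $i+1$ at $x$ for every $i\in\mathbb Z_L$. For some fixed $i$, it loses with probability at least $1/L$.

Samples from $A_{i+1}$ and $A'_i$ can be coupled to agree except with probability $n/|\Omega|\le1/(2L)$. Consider the problem whose classes are uniform on $A_i$ and $A_i'$, assigned to the tasks of samples $i$ and $i+1$ respectively. In this problem $x$ is misclassified with probability at least $1/(2L)$.

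*The point $x$ represents a $1/b$ fraction of its class.* The letters of $A_i'$ at position $i$ are given by a bijection $F':\Omega\to\Sigma\setminus\{x_i\}$, which is uniform given $x_i$. For $u\in\Omega$, keep $x_i$ and make the replacements
$$F'(\cdot)\mapsto F'(\cdot+u),\qquad F_{i-t}(\cdot)\mapsto F_{i-t}(\cdot+\sigma^tu)\quad(1\le t<L).$$
This preserves the law of the construction and the two sets $A_i,A_i'$. It moves $x$ to $a_i(\sigma u)$. For uniform $u$, this word is uniform on a $1/b$ fraction of $A_i$.

The expected error on the class $A_i$ is thus at least $1/(2bL)$. Some realization of the construction has overall expected error at least $1/(4bL)$. Since $b\le4n^{1/(L-1)}$ and $\Delta^{-2}-2\le L\le\Delta^{-2}$, this is at least $\frac{\Delta^2}{16}n^{-\Delta^2/(1-3\Delta^2)}$. ∎
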